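\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\J}{\mathcal J}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathrm D}
\newcommand{\eps}{\varepsilon}
\newcommand{\Psd}{\mathcal P_{\rm sd}}
\newcommand{\Pcd}{\mathcal P_{\rm cd}}
\newcommand{\Pbi}{\mathcal P_{\rm bi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{A descent method for jointly critical points in nonsmooth multiobjective optimization on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
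\maketitle

\begin{abstract}
In this paper, we strengthen the convergence theorem of Tang, He, Jian and Chao for locally Lipschitz multiobjective problems on complete Riemannian manifolds. Their method stops when $\eps$-subgradients, chosen separately for each objective, have a convex combination of norm at most $\delta$. Even for a piecewise linear problem, every point may pass this test. We propose a randomized descent method that stops almost surely at a point which is $(\eps,\delta)$-stationary for a single weighted sum of the objectives, a strictly stronger property. The expected number of evaluations is $O(\Delta L^2\eps^{-1}\delta^{-3})+\widetilde O(L^4\delta^{-4})$, where $\Delta$ is the largest possible common decrease and $L$ bounds the gradients. Neither constant has to be known. The number of objectives and the curvature enter only through logarithms in the second term. For two objectives in Euclidean space, another method removes the second term at the price of a logarithmic factor. When the tolerances tend to zero, all accumulation points satisfy Clarke's multiplier rule, which is strictly stronger than Pareto criticality.
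\end{abstract}

\noindent\textbf{AMS classification:} 65K05; 90C29; 90C30

\section{Introduction}

A multiobjective problem asks for a good compromise between several functions $f_1,\dots,f_m$. Minimizing a fixed weighted sum $f_\lambda=\sum_i\lambda_if_i$ gives one such compromise, but it may make some objectives much worse than they were at the starting point. Descent methods \cite{FS} avoid this by improving all objectives together.

For locally Lipschitz objectives on $\R^d$, Gebken and Peitz \cite{GP} built a descent method on Goldstein's $\eps$-subdifferential \cite{Gol}. It stops at a point $x$ where, for some $\lambda$ in the unit simplex,
\begin{equation}\label{sep}
\dist\Big(0,\ \sum_{i}\lambda_i\,\partial_\eps f_i(x)\Big)\le\delta .
\end{equation}
Gebken \cite{Geb} showed that the bisection used in such methods to find new subgradients may fail to terminate, and repaired it under a semismoothness assumption. Maleknia and Soleimani-damaneh \cite{MS} used a line search of Mifflin type and obtained Pareto critical accumulation points by letting $(\eps,\delta)\to0$. For one objective, randomized methods reach \eqref{sep} with about $\eps^{-1}\delta^{-3}$ evaluations in any dimension \cite{Zha,Dav,TZS}. Kornowski \cite{Kor} proved a lower bound of this order for zero-respecting methods, and deterministic methods need exponentially many evaluations \cite{Kor2,DY}. Grimmer and Jia \cite{GJ} obtained the order $\eps^{-1}\delta^{-3}$ under inequality constraints, again with a certificate of the form \eqref{sep}.

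On Riemannian manifolds, multiobjective methods were first developed for smooth or convex objectives \cite{BFO,BC}. Tang, He, Jian and Chao \cite{THJC} carried the method of \cite{GP} over to complete manifolds. Their main result \cite[Thm.~4.4]{THJC} states that \eqref{sep} is reached in finitely many iterations if one objective is bounded below. Its proof relies on termination of the bisection and gives no bound on the number of evaluations, and convergence to exact critical points is left there as future work. For a single stochastic objective on a manifold, the order $\eps^{-1}\delta^{-3}$ was established in \cite{SSS}.

Condition \eqref{sep} has a weakness that survives the limit $(\eps,\delta)\to0$: different objectives may take their subgradients from different sides of a kink. Clarke's multiplier rule \cite[Sec.~6.1]{Cla} gives the sharper necessary condition $0\in\partial f_\lambda(x)$, whose approximate form is
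\begin{equation}\label{joint}
\dist\Big(0,\ \partial_\eps\Big(\sum_i\lambda_if_i\Big)(x)\Big)\le\delta .
\end{equation}
The exact versions of \eqref{sep} and \eqref{joint} agree for Clarke regular objectives, but not in general. In section~\ref{sec5} we give a piecewise linear problem in which \eqref{sep} holds everywhere with $\delta=0$, whereas \eqref{joint} with $\delta<1/\sqrt2$ forces $x$ to lie within $\eps$ of the Pareto set.

The aim of this paper is to reach \eqref{joint} by a descent method. We know of no earlier method that does so for general locally Lipschitz objectives while improving all of them, even in $\R^d$. The difficulty is that the union of the sets $\partial_\eps f_\lambda(x)$ over $\lambda$ is not convex, so its shortest vector need not give a common descent direction. We first show by a fixed point argument that a common descent step exists nevertheless. We then combine descent steps for single weighted sums, with weights that follow an exponential potential. The temperature of the potential doubles after each common decrease, so short steps are needed only in logarithmically many rounds. The resulting Theorem~\ref{main} replaces \eqref{sep} by \eqref{joint} in the theorem of \cite{THJC}, needs no semismoothness, and bounds the expected work by the scalar order plus an additive term. Theorem~\ref{two} removes that term for two objectives on flat or nearly flat balls, by pushing down a whole curve at once. Theorem~\ref{exact} answers the closing question of \cite{THJC}, with the multiplier rule in place of Pareto criticality.

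Several ingredients are borrowed. Our scalar procedure adapts the randomized search of \cite{Zha,Dav,TZS}; see \cite{PF} for recent parameter-free work in the scalar case. The potential is that of the multiplicative weights method \cite{AHK}, known in multiobjective optimization as smooth Tchebycheff scalarization \cite{Lin}. Deriving multiplier rules from Brouwer's theorem is a classical idea \cite{Hal}, and so is bounding the length of a path by the decrease along it \cite{Eke}.

The rest of the paper is arranged as follows. Section~\ref{sec2} fixes the setting. Section~\ref{sec3} introduces joint criticality and presents the methods, which are analysed in section~\ref{sec4}. Section~\ref{sec5} compares the two stopping conditions on an example, and section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

Let $\M$ be a connected, complete, finite-dimensional Riemannian manifold. We consider the problem
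\begin{equation}\label{prob}
\min_{x\in\M}F(x):=(f_1(x),\dots,f_m(x))^T,
\end{equation}
where each $f_i:\M\to\R$ is locally Lipschitz. We write $\Lambda$ for the unit simplex of $\R^m$ and $f_\lambda=\lambda^TF$. A point $x$ is \emph{Pareto optimal} if no $y$ satisfies $F(y)\le F(x)$ componentwise with $F(y)\ne F(x)$. It is a \emph{local weak Pareto optimizer} if, in some neighborhood of $x$, no $y$ satisfies $f_i(y)<f_i(x)$ for all $i$.

\begin{definition}
A \emph{retraction} is a smooth map $R:T\M\to\M$ whose restrictions $R_x$ to $T_x\M$ satisfy $R_x(0_x)=x$ and $\D R_x(0_x)=\mathrm{id}$. An associated \emph{vector transport} is a family of linear maps $\T_\eta:T_x\M\to T_{R_x(\eta)}\M$, smooth in $(x,\eta)$, with $\T_{0_x}=\mathrm{id}$.
\end{definition}

The following conditions are in force throughout.
\begin{description}
\item[(A1)] There are $\kappa\ge1$ and $\iota>0$ such that $\dist(R_x(\eta),x)\le\kappa\|\eta\|$ for all $(x,\eta)$, and each $R_x$ is injective on $\{\|\eta\|<\iota\}$. We always take $0<\eps<\iota/2$.
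\item[(A2)] Each $\T_\eta$ is an isometry and satisfies the locking condition
\[
\T_\eta\eta=\beta_\eta\,\D R_x(\eta)[\eta],\qquad \beta_\eta=\|\eta\|/\|\D R_x(\eta)[\eta]\|,\quad \beta_{0_x}=1 .
\]
\item[(A3)] For each $x$, the map $\D R_x(\eta)$ is invertible for almost every $\eta$ with $\|\eta\|<\iota$.
\end{description}
Conditions (A1) and (A2) are those of \cite{THJC}. Condition (A3) is additional. It holds for the exponential map and for every real analytic retraction.

\begin{definition}[\cite{HHY,THJC}]
For a locally Lipschitz $f$, let $\partial f(x)$ be the Clarke subdifferential of $f\circ R_x$ at $0_x$, and set
\[
\partial_\eps f(x)=\cl\conv\bigcup_{\|\eta\|\le\eps}\beta_\eta^{-1}\T_\eta^{-1}\partial f(R_x(\eta)),\qquad
G_\eps(x)=\conv\bigcup_{i=1}^m\partial_\eps f_i(x).
\]
The point $x$ is \emph{$(\eps,\delta)$-critical} if $\dist(0_x,G_\eps(x))\le\delta$, which is condition \eqref{sep}. It is \emph{Pareto critical} if $0_x\in\conv\bigcup_i\partial f_i(x)$.
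\end{definition}

We shall keep the derivatives of all objectives at a point together. Let $\mathcal D$ be the set on which $F$ is differentiable. By Rademacher's theorem and (A3), $R_x(\eta)\in\mathcal D$ for almost every $\eta$ with $\|\eta\|\le\eps$.

\begin{definition}
If $R_x(\eta)\in\mathcal D$, the \emph{transported Jacobian} is the linear map
\[
J_x(\eta)=\beta_\eta^{-1}\,\D F(R_x(\eta))\circ\T_\eta:\ T_x\M\to\R^m .
\]
The closed convex hull of these maps over $\|\eta\|\le\eps$ is denoted by $\J_\eps(x)$.
\end{definition}

Since $\T_\eta$ is an isometry, the adjoint is given by
\begin{equation}\label{adj}
J_x(\eta)^*\lambda=\beta_\eta^{-1}\T_\eta^{-1}\grad f_\lambda(R_x(\eta)).
\end{equation}
Computing this vector counts as one gradient evaluation. We call $L$ a \emph{gradient bound} on $\Omega\subset\M$ if the vectors \eqref{adj} have norm at most $L$ for all $x\in\Omega$, $\|\eta\|\le\eps$ and $\lambda\in\Lambda$. Every bounded $\Omega$ has a finite gradient bound, because its closure is compact and $\beta_\eta^{-1}\le\|\D R_x(\eta)\|$. In particular, $\J_\eps(x)$ is compact. For the exponential map $\beta_\eta=1$, so a common Lipschitz constant of the $f_i$ is a gradient bound.

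\begin{lemma}\label{mv}
Let $x\in\M$. For almost every $v\in T_x\M$ with $\|v\|\le\eps$, we have $R_x(tv)\in\mathcal D$ for almost every $t\in(0,1)$, and
\begin{equation}\label{int}
F(R_x(v))-F(x)=\int_0^1J_x(tv)\,v\,dt .
\end{equation}
For every $v$ with $\|v\|\le\eps$ there is $J\in\J_\eps(x)$ with $F(R_x(v))-F(x)=Jv$. Hence $|f_i(R_x(v))-f_i(x)|\le L\|v\|$ if $L$ is a gradient bound on $\{x\}$.
\end{lemma}

\begin{proof}
The first assertion follows from Fubini's theorem. The map $t\mapsto F(R_x(tv))$ is Lipschitz on $[0,1]$. By (A2), $\D R_x(tv)[v]=\beta_{tv}^{-1}\T_{tv}v$, so its derivative is $J_x(tv)v$ whenever $R_x(tv)\in\mathcal D$. This proves \eqref{int}. Thus $J=\int_0^1J_x(tv)\,dt$ serves for a dense set of vectors $v$, and compactness of $\J_\eps(x)$ gives the claim for all $v$.
\end{proof}

\section{A descent method for jointly critical points}\label{sec3}

In this section, we define the stronger stopping condition, show that its failure always permits a common descent step, and describe the methods.

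\begin{definition}
Let
\[
\omega_\eps(x)=\min\{\|J^*\lambda\|:\ J\in\J_\eps(x),\ \lambda\in\Lambda\}.
\]
The point $x$ is \emph{jointly $(\eps,\delta)$-critical} if $\omega_\eps(x)\le\delta$. An \emph{$(r,\theta)$-certificate} at $x$ consists of $\lambda\in\Lambda$, finitely many $\eta_j\in T_x\M$ with $\|\eta_j\|\le r$ and $R_x(\eta_j)\in\mathcal D$, and convex coefficients $p_j$ such that
\[
\Big\|\sum_jp_jJ_x(\eta_j)^*\lambda\Big\|\le\theta .
\]
\end{definition}

A point with an $(\eps,\delta)$-certificate is clearly jointly $(\eps,\delta)$-critical.

\begin{lemma}\label{comp}
Let $x\in\M$ and $\delta\ge0$.

(i) If $\omega_\eps(x)\le\delta$, then \eqref{sep} and \eqref{joint} both hold for some $\lambda\in\Lambda$.

(ii) If $\omega_\eps(x)\le\delta$ for all small $\eps>0$, then $\dist(0_x,\partial f_\lambda(x))\le\delta$ for some $\lambda\in\Lambda$.
\end{lemma}

\begin{proof}
(i) A gradient, where it exists, is a Clarke subgradient. So \eqref{adj} gives $J^*\lambda\in\partial_\eps f_\lambda(x)$ for all $J\in\J_\eps(x)$ and $\lambda\in\Lambda$. Applying this to the vertices of $\Lambda$ also gives $J^*\lambda\in\sum_i\lambda_i\partial_\eps f_i(x)$.

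(ii) The sets $\{(J,\lambda)\in\J_\eps(x)\times\Lambda:\|J^*\lambda\|\le\delta\}$ are nonempty, compact and nested, so they share an element $(J,\lambda)$. Fix $v\in T_x\M$. As $\eta\to0_x$ we have $\|\beta_\eta^{-1}\T_\eta v-\D R_x(\eta)[v]\|\to0$. Therefore
\[
\langle J^*\lambda,v\rangle\le\limsup_{\eta\to0_x,\ R_x(\eta)\in\mathcal D}\D(f_\lambda\circ R_x)(\eta)[v]\le(f_\lambda\circ R_x)^\circ(0_x;v),
\]
where $^\circ$ denotes the Clarke directional derivative. Hence $J^*\lambda\in\partial f_\lambda(x)$.
\end{proof}

The common decrease provided by \cite[Lem.~3.6]{THJC} has rate $\dist(0_x,G_\eps(x))$. The next theorem raises the rate to $\omega_\eps(x)$, with a direction that may depend on the step length. It also recovers the multiplier rule on $\M$.

\begin{theorem}\label{desc}
For every $x\in\M$ and $h\in(0,\eps]$ there is $v\in T_x\M$ with $\|v\|\le h$ and
\[
f_i(R_x(v))\le f_i(x)-h\,\omega_\eps(x),\qquad i=1,\dots,m .
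\]
Consequently, a local weak Pareto optimizer $x$ satisfies $\omega_\eps(x)=0$ for every $\eps$, and $0_x\in\partial f_\lambda(x)$ for some $\lambda\in\Lambda$.
\end{theorem}

\begin{proof}
We may assume $\omega_\eps(x)>0$. The set $K_\lambda=\{J^*\lambda:J\in\J_\eps(x)\}$ is compact and convex, and is Hausdorff continuous in $\lambda$. So its shortest vector $g(\lambda)$ is continuous in $\lambda$, and $\langle\xi,g(\lambda)\rangle\ge\|g(\lambda)\|^2$ for all $\xi\in K_\lambda$. Put
\[
v(\lambda)=-h\,g(\lambda)/\|g(\lambda)\|,\qquad \Psi(\lambda)=F(R_x(v(\lambda)))-F(x).
\]
By Lemma~\ref{mv}, $\lambda^T\Psi(\lambda)\le-h\|g(\lambda)\|\le-h\,\omega_\eps(x)$ for every $\lambda\in\Lambda$. Let $\Pi$ be the Euclidean projection onto $\Lambda$. Brouwer's theorem gives $\bar\lambda=\Pi(\bar\lambda+\Psi(\bar\lambda))$, that is, $(\lambda-\bar\lambda)^T\Psi(\bar\lambda)\le0$ for all $\lambda\in\Lambda$. Taking the vertices for $\lambda$, we see that each component of $\Psi(\bar\lambda)$ is at most $-h\,\omega_\eps(x)$.

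The last assertion follows by taking $h$ small and using (A1) and Lemma~\ref{comp}(ii).
\end{proof}

\begin{remark}
No larger rate follows from knowing only that the Jacobians lie in a given compact convex set. Indeed, if $(J,\lambda)$ minimizes $\|J^*\lambda\|$ over that set and $\Lambda$, the linear map $F=J$ satisfies $\max_i(Jv)_i\ge-\|J^*\lambda\|\,\|v\|$ for all $v$.
\end{remark}

The proof above is not constructive. The following algorithm computes no fixed point. It calls a procedure $\Pcd(x,\sigma)$ that either lowers every objective by $\sigma$ or finds an $(\eps,\delta/2)$-certificate at a point $y$ where no objective exceeds its value at $x$ by more than $\sigma/4$.

\medskip
\noindent\textbf{Algorithm 1} (Descent method for jointly critical points).
\begin{enumerate}\setcounter{enumi}{-1}
\item Choose $x_0\in\M$, $\eps\in(0,\iota/2)$ and $\delta>0$. Set $k=0$ and $\sigma=\eps\delta/21$.
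\item Run $\Pcd(x_k,\sigma)$, and let $y$ be the returned point.
\item If the run reports success, set $x_{k+1}=y$, double $\sigma$, increase $k$ by one and go to Step~1.
\item If it returns a certificate and $k\ge1$, replace $x_k$ by $y$ and STOP.
\item If it returns a certificate $(\lambda,\eta_j,p_j)$ and $k=0$, test whether $R_y(\eta_j)=R_{x_0}(\zeta_j)$ for vectors $\zeta_j$ such that $(\lambda,\zeta_j,p_j)$ is an $(\eps,\delta)$-certificate at $x_0$. If so, STOP. Otherwise halve $\sigma$ and go to Step~1.
\end{enumerate}

\begin{remark}
In Step~3, any increase from $x_k$ to $y$ is paid for by the preceding decrease. For $k=0$ there is no preceding decrease, so Step~4 moves the certificate back to $x_0$. This uses the inverse retraction at $x_0$ but no new evaluations.
\end{remark}

To describe $\Pcd$, put $\ell=1+\ln m$ and $\mu=\sigma/(4\ell)$, and define
\[
\Phi(y)=\mu\ln\sum_{i=1}^m e^{(f_i(y)-f_i(x))/\mu},\qquad
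\lambda_i(y)=e^{(f_i(y)-f_i(x)-\Phi(y))/\mu}.
\]
Note that $\lambda(y)\in\Lambda$.

\medskip
\noindent\textbf{Procedure $\Pcd(x,\sigma)$} (Common descent).
\begin{enumerate}\setcounter{enumi}{-1}
\item Set $y=x$ and $h=\min\{\eps,\sigma/\delta\}$.
\item Call $\Psd(y,\lambda(y),h)$. If it returns a certificate, return $y$ with this certificate. Otherwise let $y^+$ be the returned point.
\item If $\Phi(y^+)\le\Phi(y)-h\delta/16$, accept the step and set $y=y^+$. Otherwise halve $h$.
\item If $f_i(y)\le f_i(x)-\sigma$ for all $i$, return $y$ and report success. Otherwise go to Step~1.
\end{enumerate}

The weights stay fixed during a call of $\Psd$, which is why its certificate concerns a single weighted sum. All random draws below are uniform and independent.

\medskip
\noindent\textbf{Procedure $\Psd(y,\lambda,h)$} (Scalar descent).
\begin{enumerate}\setcounter{enumi}{-1}
\item Draw $\eta$ from the ball of radius $h$ in $T_y\M$. Set $g_0=J_y(\eta)^*\lambda$ and $s=0$.
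\item If $\|g_s\|\le\delta/2$, return the $(h,\delta/2)$-certificate that expresses $g_s$ as a convex combination of the sampled vectors.
\item Draw $w$ from the unit ball of $T_y\M$. Set $u_s=-g_s/\|g_s\|$ and $v_s=(su_s+w)/(s+1)$.
\item If $f_\lambda(R_y(hv_s))\le f_\lambda(y)-h\delta/8$, return $R_y(hv_s)$.
\item Draw $t$ from $(0,1)$ and set $\xi_s=J_y(thv_s)^*\lambda$. Let $g_{s+1}$ be the shortest vector of the segment $[g_s,\xi_s]$. Increase $s$ by one and go to Step~1.
\end{enumerate}

For $m=2$ and a known Lipschitz constant $L\ge\delta$, there is a cheaper way to make a common descent step. It works in $T_x\M$ with
\[
\hat f_i=f_i\circ R_x-f_i(x),\qquad \phi_\alpha=(1-\alpha)\hat f_1+\alpha\hat f_2,\qquad \psi=\hat f_1-\hat f_2,
\]
and with the constants $r=\eps/2$, $a=r\delta/8$ and $q=\lceil32L/\delta\rceil$.

A \emph{search} for a weight $\alpha$ maintains a vector $g$ and the direction $u=-g/\|g\|$. Initially $g$ is the gradient of $\phi_\alpha$ at a random point of the $\eps$-ball. To \emph{correct $g$ along $[y,y+hu]$}, draw $w$ from the unit ball and $t$ from $(0,1)$, set $v=(1-1/q)u+w/q$, and replace $g$ by the shortest vector of $[g,\nabla\phi_\alpha(y+thv)]$.

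The \emph{polygon} $P_\alpha$ is built by a search for $\alpha$, starting from $y=0_x$ with $h=r/q$. If $\phi_\alpha(y+hu)\le\phi_\alpha(y)-h\delta/8$, move to $y+hu$. Otherwise correct $g$ along $[y,y+hu]$. After $q$ moves the polygon is complete, and its end point is denoted by $b_\alpha$.

\medskip
\noindent\textbf{Procedure $\Pbi(x)$} (Biobjective descent). As soon as $\|g\|\le\delta/2$ in some search, stop and declare $x$ critical.
\begin{enumerate}
\item Build $P_0$ and $P_1$. If $\psi(b_0)\ge0$, return $R_x(b_0)$. If $\psi(b_1)\le0$, return $R_x(b_1)$.
\item By bisection on the weight, building one polygon for each midpoint, find $\alpha<\alpha'\le\alpha+\delta/(128L)$ with $\psi(b_\alpha)\le0\le\psi(b_{\alpha'})$. Start a new search for $\alpha$.
\item Choose $P\in\{P_\alpha,P_{\alpha'}\}$ whose end point $b$ satisfies $\psi(b)\psi(ru)\le0$. Let $C$ be the curve that follows $P+ru$ from $ru$ to $b+ru$ and then goes straight to $b$. By bisection on arc length, find $p\in C$ with $|\psi(p)|\le a/8$.
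\item If $\phi_\alpha(p)\le-5a/8$, return $R_x(p)$. Otherwise correct $g$, along $[p-ru,p]$ if $p\in P+ru$ and along $[b,p]$ if not, and go to Step~3.
\end{enumerate}

\section{Convergence analysis}\label{sec4}

We first bound the work done by $\Psd$ and $\Pcd$, then treat Step~4 of Algorithm~1, and finally prove the convergence theorems. The first lemma is the estimate behind \cite{Zha,Dav}, stated for the expected number of updates.

\begin{lemma}\label{agg}
Consider a random process in which $g_{s+1}$ is the shortest vector of $[g_s,\xi_s]$, where $\|g_0\|\le L$ and $\|\xi_s\|\le L$. Suppose that an update is made only if $\|g_s\|>\delta/2$. Suppose also that, conditionally on the history up to the decision to make the update,
\begin{equation}\label{cut}
\E\langle\xi_s,u_s\rangle\ge-\delta/4,\qquad u_s=-g_s/\|g_s\|.
\end{equation}
Then the expected number of updates is at most $128L^2/\delta^2$.
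\end{lemma}

\begin{proof}
Write $A_s=\|g_s\|^2$, and keep $A_s$ constant once the process has stopped. At an update, \eqref{cut} and $\|g_s\|>\delta/2$ give $\E\langle\xi_s,g_s\rangle\le A_s/2$. With $\theta=A_s/(8L^2)\in(0,1)$ we obtain, conditionally,
\[
\E A_{s+1}\le\E\|g_s+\theta(\xi_s-g_s)\|^2\le A_s-\theta A_s+4\theta^2L^2=A_s-\frac{A_s^2}{16L^2}.
\]
Let $\tau=\delta^2/4$, and define $V(A)=A/\tau^2$ for $0\le A\le\tau$ and $V(A)=2/\tau-1/A$ for $A\ge\tau$. This function is concave, takes values in $[0,8/\delta^2]$, and has derivative $A^{-2}$ for $A>\tau$. Hence each update lowers $V(A_s)$ by at least $1/(16L^2)$ in conditional expectation. Summing over $s$ proves the claim.
\end{proof}

\begin{lemma}\label{sd}
Let $0<h\le\eps$, and let $L\ge\delta$ be a gradient bound on $\{y\}$. With probability one, $\Psd(y,\lambda,h)$ evaluates gradients only on $\mathcal D$ and terminates. Its expected numbers of gradient evaluations and of new evaluations of $F$ are each at most $145L^2/\delta^2$.
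\end{lemma}

\begin{proof}
We have $\|v_s\|\le1$, and $v_s$ has a density given the past. So Lemma~\ref{mv} applies almost surely to $hv_s$, and all sample points lie in $\mathcal D$. If Step~4 is reached, then averaging over $t$ gives
\[
\E\langle\xi_s,v_s\rangle=\frac{f_\lambda(R_y(hv_s))-f_\lambda(y)}{h}>-\frac\delta8 .
\]
Since $\|u_s-v_s\|\le2/(s+1)$, condition \eqref{cut} holds once $s+1\ge16L/\delta$. By Lemma~\ref{agg}, Step~4 is executed at most $16L/\delta+128L^2/\delta^2$ times in expectation. Each kind of evaluation is made at most once more than Step~4 is executed.
\end{proof}

\begin{lemma}\label{cd}
Consider a run of $\Pcd(x,\sigma)$.

(i) Every value taken by $y$ satisfies $\dist(y,x)\le21\kappa\sigma/\delta$ and $f_i(y)\le f_i(x)+\sigma/4$ for all $i$.

(ii) Let $L\ge\delta$ be a gradient bound on the closed ball of radius $21\kappa\sigma/\delta$ about $x$, and put $Q=\ell L^2/\delta^2$. The run calls $\Psd$ at most $21\sigma/(\eps\delta)$ times if $\sigma\ge32Q\eps\delta$, and at most $1300Q$ times otherwise.
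\end{lemma}

\begin{proof}
(i) The value $\Phi(y)$ never increases, so
\[
\max_i\,(f_i(y)-f_i(x))\le\Phi(y)\le\Phi(x)=\mu\ln m\le\sigma/4 .
\]
Fix a call of $\Psd$, and let $H$ be the sum of the values of $h$ over the steps accepted before it. The run has not yet succeeded, so $-\sigma<\Phi(y)\le\sigma/4-H\delta/16$. Thus
\begin{equation}\label{len}
H<20\sigma/\delta .
\end{equation}
The current call adds at most $h\le\sigma/\delta$ to this sum, and (A1) gives the distance bound.

(ii) Suppose that $\Psd$ returns $y^+$, and let $c_i=f_i(y^+)-f_i(y)$. Then $\sum_i\lambda_i(y)c_i\le-h\delta/8$, and $|c_i|\le Lh$ by Lemma~\ref{mv}. Hoeffding's lemma states that $\ln\E e^X\le\E X+B^2/2$ whenever $|X|\le B$. It yields
\[
\Phi(y^+)-\Phi(y)=\mu\ln\sum_i\lambda_i(y)e^{c_i/\mu}\le-\frac{h\delta}{8}+\frac{L^2h^2}{2\mu}.
\]
The step is therefore accepted whenever $h\le\bar h:=\sigma/(32Q\delta)$.

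If $\sigma\ge32Q\eps\delta$, then $h=\eps\le\bar h$ throughout. By \eqref{len} there are at most $1+20\sigma/(\eps\delta)\le21\sigma/(\eps\delta)$ calls.

Otherwise the initial $h$ lies in $(\bar h,32Q\bar h]$. It is halved at most $\lceil\log_2(32Q)\rceil\le6Q$ times and stays above $\bar h/2$. By \eqref{len}, at most $1280Q$ accepted steps precede any call. So there are at most $1+6Q+1280Q\le1300Q$ calls.
\end{proof}

The next lemma is the only place where the analysis of Algorithm~1 compares transports based at different points.

\begin{lemma}\label{move}
For each $x\in\M$ there is $\gamma(x)>0$, independent of $F$, with the following property. Let $0<r\le1/\gamma(x)$ and $\dist(y,x)\le\kappa r$. Let $(\lambda,\eta_j,p_j)$ be an $(r,\theta)$-certificate at $y$ with $\|J_y(\eta_j)^*\lambda\|\le L$ for all $j$. Then $R_y(\eta_j)=R_x(\zeta_j)$ for vectors $\zeta_j$ such that $(\lambda,\zeta_j,p_j)$ is a $(4\kappa r,\ \theta+\gamma(x)rL)$-certificate at $x$.
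\end{lemma}

\begin{proof}
Near $x$, the map $R_x$ has a smooth local inverse with $\|R_x^{-1}(z)\|\le2\dist(z,x)$. Let $r$ be small and let $\eta\in T_y\M$ with $\|\eta\|\le r$. Then $\dist(R_y(\eta),x)\le2\kappa r$, so $\zeta=R_x^{-1}(R_y(\eta))$ is defined and $\|\zeta\|\le4\kappa r$.

The isometry $U(y,\eta)=\T_\zeta^{-1}\T_\eta:T_y\M\to T_x\M$ is smooth in $(y,\eta)$ near $(x,0_x)$. Hence $\|U(y,\eta)-U(y,0_y)\|=O(r)$ uniformly. Since $R$ is smooth and $\D R_y(0_y)=\mathrm{id}$, we also have $\beta_\eta=1+O(r)$ and $\beta_\zeta=1+O(r)$ uniformly. For $\gamma(x)$ large enough and $r\le1/\gamma(x)$, it follows that
\[
\|\beta_\zeta^{-1}\beta_\eta U(y,\eta)-U(y,0_y)\|\le\gamma(x)r .
\]
By \eqref{adj}, $J_x(\zeta)^*\lambda=\beta_\zeta^{-1}\beta_\eta U(y,\eta)J_y(\eta)^*\lambda$. Thus $\sum_jp_jJ_x(\zeta_j)^*\lambda$ lies within $\gamma(x)rL$ of $U(y,0_y)\sum_jp_jJ_y(\eta_j)^*\lambda$, which has norm at most $\theta$.
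\end{proof}

We now state the main result. The largest possible common decrease is
\[
\Delta=\sup_{y\in\M}\ \min_i\,(f_i(x_0)-f_i(y)).
\]
It is finite if one objective, or merely one weighted sum $f_\lambda$, is bounded below.

\begin{theorem}\label{main}
Assume that $\Delta<\infty$. With probability one, Algorithm~1 stops, and its final sequence $x_0,\dots,x_k=:x_*$ has the following properties.

(i) Every objective is strictly decreasing along the sequence, and
\begin{equation}\label{eke}
\dist(x_*,x_0)\le\frac{126\kappa}{\delta}\min_i\,(f_i(x_0)-f_i(x_*)).
\end{equation}

(ii) The algorithm delivers an $(\eps,\delta)$-certificate at $x_*$. Hence $x_*$ is jointly $(\eps,\delta)$-critical and satisfies both \eqref{sep} and \eqref{joint}.

(iii) Let $L\ge\delta$ be a gradient bound on the closed ball $\Omega$ of radius $\kappa\max\{\eps,63\Delta/\delta\}$ about $x_0$, and put
\[
Q=(1+\ln m)L^2/\delta^2,\qquad \Gamma=\max\{4\kappa,\ 2\gamma(x_0)\eps L/\delta\}.
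\]
Then $\Psd$ is called at most
\[
N=\frac{63\Delta}{\eps\delta}+1300\,Q\log_2(5376\,Q\,\Gamma^2)
\]
times. Apart from $F(x_0)$, the expected numbers of evaluations of $F$ and of gradients are each at most
\begin{equation}\label{cost}
\frac{145L^2}{\delta^2}N=O\Big(\frac{\Delta L^2}{\eps\delta^3}+\frac{L^4}{\delta^4}(1+\ln m)\ln(Q\Gamma)\Big),
\end{equation}
with an absolute implied constant.
\end{theorem}

\begin{proof}
We first show that the ball of Lemma~\ref{cd}(ii) lies in $\Omega$ for every run. A run with $k=0$ has $\sigma=2^{-j}\eps\delta/21$, where $j$ is the number of halvings made so far in Step~4. Its ball has radius $2^{-j}\kappa\eps\le\kappa\eps$.

If some run succeeds, let $\sigma_0$ be the parameter of the first one that does. The run from $x_k$, $k\ge1$, has parameter $\sigma_k=2^k\sigma_0$. With $S_k=\sigma_0+\dots+\sigma_{k-1}$, at the start of this run we have
\begin{equation}\label{Sk}
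f_i(x_k)\le f_i(x_0)-S_k\ \ \text{for all }i,\qquad S_k\le\Delta,\qquad \sigma_k\le2S_k .
\end{equation}
By Lemma~\ref{cd}(i), every point of its ball is at distance at most
\begin{equation}\label{far}
21\kappa(S_k+\sigma_k)/\delta\le63\kappa S_k/\delta
\end{equation}
from $x_0$. So Lemmas~\ref{sd} and~\ref{cd} apply with the same $L$ to all runs.

Next we bound $j$. Suppose that Step~4 is reached with $2^j\ge\Gamma$, and put $r=2^{-j}\eps=21\sigma/\delta$. The run has returned an $(r,\delta/2)$-certificate at a point $y$ with $\dist(y,x_0)\le\kappa r$. Moreover $4\kappa r\le\eps$ and $\gamma(x_0)r\le\delta/(2L)\le1$. By Lemma~\ref{move}, the test in Step~4 is passed. Hence the total number $j$ of halvings is at most $1+\log_2\Gamma$.

Call a run \emph{small} if $\sigma<32Q\eps\delta$. The $j+1$ runs with $k=0$ are small. A run with $k\ge1$ is small only if $k<j+\log_2(672Q)$. So there are at most
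\[
2j+1+\log_2(672Q)\le\log_2(5376\,Q\,\Gamma^2)
\]
small runs, each with at most $1300Q$ calls. By \eqref{Sk}, the parameters of all runs with $k\ge1$ add up to at most $3\Delta$. The remaining runs therefore make at most $63\Delta/(\eps\delta)$ calls together. This proves the bound $N$. Applying Lemma~\ref{sd} conditionally to each call gives \eqref{cost} and almost sure termination.

Assertion (ii) follows from the stopping rules and Lemma~\ref{comp}(i). Assertion (i) is trivial if $k=0$, so let $k\ge1$. Each successful run lowers all objectives. For the replacement in Step~3, Lemma~\ref{cd}(i) gives
\[
f_i(x_*)\le f_i(x_{k-1})-\sigma_{k-1}+\sigma_k/4=f_i(x_{k-1})-\sigma_{k-1}/2 .
\]
Likewise $f_i(x_0)-f_i(x_*)\ge S_k-\sigma_k/4\ge S_k/2$. Together with \eqref{far}, this proves \eqref{eke}.
\end{proof}

Up to logarithms, the first term of \eqref{cost} dominates when $\eps\le\delta\Delta/L^2$. For two objectives, the second term can be avoided for larger $\eps$ as well, provided that
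\begin{equation}\label{flat}
\|\D R_x(\eta)-\beta_\eta^{-1}\T_\eta\|\le\frac{\delta}{2L}\qquad\text{for all }x\in\M,\ \|\eta\|\le\eps .
\end{equation}
This holds for all $\eps$ and $\delta$ in $\R^d$, with $R_x(\eta)=x+\eta$ and $\T_\eta=\mathrm{id}$. On the unit sphere with the exponential map and parallel transport, the left side is at most $1-(\sin\eps)/\eps\le\eps^2/6$, so $\eps^2\le3\delta/L$ suffices.

\begin{theorem}\label{two}
Let $m=2$ and $\Delta<\infty$. Let $L\ge\delta$ be a known Lipschitz constant of the $f_i$ and of all pullbacks $f_i\circ R_x$ on $\{\|\eta\|\le\eps\}$, and assume \eqref{flat}. Then the iteration $x_{k+1}=\Pbi(x_k)$ lowers both objectives by at least $\eps\delta/32$ in each step and stops almost surely with an $(\eps,\delta)$-certificate. The expected number of function and gradient evaluations is
\[
O\Big(\Big(1+\frac{\Delta}{\eps\delta}\Big)\frac{L^2}{\delta^2}\ln\frac{2L}{\delta}\Big).
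\]
\end{theorem}

\begin{proof}
Consider one call $\Pbi(x)$. By \eqref{flat}, $\nabla\phi_\alpha(\eta)$ differs from $J_x(\eta)^*(1-\alpha,\alpha)^T$ by at most $\delta/2$. So if $\|g\|\le\delta/2$, the samples of the current search form an $(\eps,\delta)$-certificate at $x$. We shall see that they all lie in the $\eps$-ball.

Call a segment $[y,y+hu]$ \emph{failing} if $h>0$, $\|y\|+h\le\eps$ and
\[
\phi_\alpha(y+hu)-\phi_\alpha(y)>-h\delta/8 .
\]
In a correction along a failing segment, $v$ has a density, $\|v\|\le1$ and $\|v-u\|\le2/q$. As in Lemma~\ref{mv}, for almost every $v$ the sampled gradient $\xi$ satisfies, on average over $t$,
\[
\E\langle\xi,u\rangle\ge\frac{\phi_\alpha(y+hv)-\phi_\alpha(y)}{h}-\frac{2L}{q}>-\frac\delta8-\frac{4L}{q}\ge-\frac\delta4 .
\]
By Lemma~\ref{agg}, a search that corrects only along failing segments makes at most $128L^2/\delta^2$ corrections in expectation.

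The searches that build polygons are of this kind, and each makes at most $q$ moves. Steps~1 and~2 build $O(\ln(2L/\delta))$ polygons, so their expected cost is $O(L^2\delta^{-2}\ln(2L/\delta))$. Each polygon $P_\alpha$ has length $r$, and $\phi_\alpha\le0$ at its vertices. Hence
\begin{equation}\label{poly}
\phi_\alpha\le Lr/q\le a/4\ \text{ on }P_\alpha,\qquad \phi_\alpha(b_\alpha)\le-a .
\end{equation}
A point returned in Step~1 therefore lowers both objectives by $a$. If no point is returned there, then $\psi(b_0)<0<\psi(b_1)$, so the bisection in Step~2 is well defined.

On the two polygons found in Step~2, $|\phi_\alpha-\phi_{\alpha'}|=(\alpha'-\alpha)|\psi|\le2Lr\,\delta/(128L)=a/8$. By \eqref{poly}, either choice of $P$ in Step~3 thus satisfies
\begin{equation}\label{poly2}
\phi_\alpha\le3a/8\ \text{ on }P,\qquad \phi_\alpha(b)\le-7a/8 .
\end{equation}
The curve $C$ has length $2r$ and lies in the $\eps$-ball. The function $\psi$ is $2L$-Lipschitz, and its values at the two ends of $C$ have a nonpositive product. So $p$ is found in at most $\lceil\log_2(256L/\delta)\rceil$ bisection steps.

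If $\phi_\alpha(p)\le-5a/8$, then
\[
\max_i\hat f_i(p)\le\phi_\alpha(p)+|\psi(p)|\le-a/2=-\eps\delta/32 .
\]
Suppose instead that $\phi_\alpha(p)>-5a/8$. If $p=y+ru$ with $y\in P$, then \eqref{poly2} gives $\phi_\alpha(p)-\phi_\alpha(y)>-a=-r\delta/8$. If $p=b+hu$ with $0\le h\le r$, then \eqref{poly2} gives $\phi_\alpha(p)>\phi_\alpha(b)$, and in particular $h>0$. In both cases the correction in Step~4 is made along a failing segment. So Step~3 is executed $O(L^2/\delta^2)$ times in expectation.

One call therefore has expected cost $O(L^2\delta^{-2}\ln(2L/\delta))$. By the definition of $\Delta$, there are at most $1+32\Delta/(\eps\delta)$ calls.
\end{proof}

\begin{remark}
When all objectives coincide, joint criticality implies Goldstein stationarity. By \cite[Thm.~3.1]{Kor}, there is an absolute $c>0$ such that, for $\delta\le c\min\{L,\eps L^2/\Delta,\Delta/\eps\}$ and $d$ large, every zero-respecting first-order method on $\R^d$ needs $c\Delta L^2/(\eps\delta^3)$ queries in the worst case to find such a point. Theorem~\ref{two} attains this order up to one logarithm in the whole range. Theorem~\ref{main} attains it up to logarithms, for every $m$, when $\eps$ is proportional to $\delta\Delta/L^2$. Like the method of \cite{Dav}, ours perturb their sample points, so they are not literally zero-respecting.
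\end{remark}

Finally, we let the tolerances vary.

\begin{theorem}\label{exact}
Assume that $\Delta<\infty$. Let $\eps_j\in(0,\iota/2)$ and $\delta_j>0$ satisfy $\eps_j\to0$ and $\delta_j\to\bar\delta\ge0$. Set $z_0=x_0$, and let $z_{j+1}$ be the output of Algorithm~1 started at $z_j$ with tolerances $(\eps_j,\delta_j)$. With probability one, $F(z_{j+1})\le F(z_j)$ for all $j$, and the following statements hold.

(i) If $\bar\delta=0$, every accumulation point $\bar z$ satisfies $0_{\bar z}\in\partial f_\lambda(\bar z)$ for some $\lambda\in\Lambda$. Accumulation points exist if $\{x:F(x)\le F(x_0)\}$ is bounded.

(ii) If $\bar\delta>0$, the sequence has finite length and converges to a point $\bar z$ with $\dist(0_{\bar z},\partial f_\lambda(\bar z))\le\bar\delta$ for some $\lambda\in\Lambda$.
\end{theorem}

\begin{proof}
By induction $F(z_j)\le F(x_0)$, so the largest common decrease from $z_j$ is at most $\Delta$, and Theorem~\ref{main} applies to every stage.

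Let $z_{j+1}\to\bar z$ along a subsequence, and put $r_j=\max\{\eps_j,\dist(z_{j+1},\bar z)/\kappa\}$. Let $L$ be a gradient bound on a neighborhood of $\bar z$ for the radius $\max_j\eps_j$. For large $j$ in the subsequence, Lemma~\ref{move} turns the certificate at $z_{j+1}$ into a $(4\kappa r_j,\ \delta_j+\gamma(\bar z)r_jL)$-certificate at $\bar z$. Since $r_j\to0$ along the subsequence, $\omega_\eps(\bar z)\le\bar\delta$ for every $\eps$. Lemma~\ref{comp}(ii) gives $\dist(0_{\bar z},\partial f_\lambda(\bar z))\le\bar\delta$ for some $\lambda\in\Lambda$. Closed bounded subsets of $\M$ are compact, so (i) follows.

If $\bar\delta>0$, then $\delta_{\min}=\inf_j\delta_j>0$, and \eqref{eke} yields
\[
\sum_j\dist(z_j,z_{j+1})\le\frac{126\kappa}{\delta_{\min}}\sum_j\min_i\,(f_i(z_j)-f_i(z_{j+1}))\le\frac{126\kappa\Delta}{\delta_{\min}} .
\]
The sequence converges by completeness, which proves (ii).
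\end{proof}

\section{An illustrative example}\label{sec5}

In this section, we show how far apart the two stopping conditions can be.

\begin{example}
Let $\M=\R^2$ with its standard retraction and transport. For a $1$-Lipschitz function $\varphi:\R\to\R$, set
\[
f_1(s,t)=|t|+s+\varphi(t),\qquad f_2(s,t)=|t|-s-\varphi(t).
\]
Since $f_1+f_2=2|t|$, every point with $t=0$ is Pareto optimal, and $\Delta<\infty$. Any other point is improved in both objectives by $(s+\varphi(t)-\varphi(0),0)$. So the Pareto set is the line $t=0$.

Let $|t|>\eps$ and $\nu=\lambda_1-\lambda_2$. Every element of $\partial_\eps f_\lambda(s,t)$ has the form $(\nu,\ \operatorname{sign}t+\nu\theta)$ with $|\theta|\le1$. Its squared norm is at least $\nu^2+(1-|\nu|)^2\ge1/2$. Hence, for every $\delta<1/\sqrt2$ and every starting point, Algorithm~1 stops within distance $\eps$ of the Pareto set. For $0<\bar\delta<1/\sqrt2$, the sequence of Theorem~\ref{exact} converges to a Pareto optimal point.

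Now let $\varphi$ be a sawtooth with slopes $\pm1$ and period at most $\eps$. Every $\eps$-ball contains a point where $\nabla f_1=(1,0)$ and a point where $\nabla f_2=(-1,0)$. Thus \emph{every} point of the plane satisfies \eqref{sep} with $\delta=0$. One may replace $f_1$ by $\max\{f_1,-B\}$ with $B$ large to meet the boundedness hypothesis of \cite{THJC} without changing the problem on a given bounded region.

The gap persists in the limit. Following \cite{Roc}, let $\varphi'=1$ on a measurable set $E$ and $\varphi'=-1$ off it, where both $E$ and its complement meet every interval in positive measure. Then $\partial\varphi\equiv[-1,1]$ and every point of the plane is Pareto critical, while the multiplier rule holds only on the Pareto set.
\end{example}

\begin{remark}
Our methods use gradients at random points, whereas \cite{THJC} allows arbitrary Clarke subgradients. Some restriction is unavoidable for general Lipschitz functions. The last function $\varphi$ can be chosen periodic, hence bounded, and an oracle may return the subgradient $1$ at every point. No convex combination of its answers is then shorter than $1$.
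\end{remark}

\section{Conclusion and discussion}\label{sec6}

We have shown that a descent method for problem \eqref{prob} can certify approximate stationarity of a single weighted sum of the objectives. This strictly strengthens the conclusion of \cite[Thm.~4.4]{THJC}. The method terminates almost surely for all locally Lipschitz objectives with $\Delta<\infty$, has an explicit dimension-free bound on its expected work, and yields Clarke's multiplier rule in the limit.

Two points remain open. We do not know whether the second term of \eqref{cost} is necessary for $m\ge3$; the proof of Theorem~\ref{two} uses the intermediate value theorem along a curve and does not extend directly. Also, the constants have not been optimized and no numerical experiments have been carried out, so the practical behavior of the methods is still to be studied.

\end{document}
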